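# On the five generic types of critical points of one-parametric variational inequalities with definable constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-parametric variational inequalities with a $C^2$ operator $F(x,t)$ and a $C^3$ constraint $G(x,t)\in K$. The closed set $K$ is semialgebraic, or definable in an o-minimal structure, and carries a fixed definable Whitney stratification. We define five types of generalized critical points and prove that the problems having only these types form an open and dense set in the strong topology. The case $K=\{0\}^m\times\mathbb R^p_+$ is a theorem of Gómez Bofill. Almost every affine perturbation of a given problem has only the five types, with no further smoothness assumption. For semidefinite constraints the types are described by explicit matrix conditions.

**Keywords:** parametric variational inequalities, semidefinite constraints, singularities, genericity

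## 1 Introduction.

Let $K\subset\mathbb R^r$ be closed and let $(F,G)$ belong to
$$\mathcal D=C^2(\mathbb R^{n+1},\mathbb R^n)\times C^3(\mathbb R^{n+1},\mathbb R^r).$$
For $t\in\mathbb R$ put $M(t)=\{x\in\mathbb R^n\mid G(x,t)\in K\}$. The associated variational inequality asks for $x\in M(t)$ with
$$F(x,t)^T(x'-x)\ge0\qquad\text{for all }x'\in M(t).$$
Under convexity and a constraint qualification this is equivalent to a multiplier system. Path-following methods trace the solutions of that system, so one needs to know which singularities they will meet (see [9]).

For $K=\{0\}^m\times\mathbb R^p_+$ and optimization problems, Jongen, Jonker and Twilt [12] showed that generically five types of generalized critical points occur. Rückmann and Tammer [17] proved a corresponding perturbation theorem, and Kojima and Hirabayashi [14] described the stationary set. Gómez Bofill [7] extended the five types to variational inequalities. His main result, Theorem 4 of [7], states that the resulting class is open and dense. It rests on a perturbation theorem for smooth data, Theorem 3 of [7].

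There are related classifications for complementarity constraints [2], for semi-infinite programs [13], and for systems of scalar constraints with up to four parameters [10]. For curved sets $K$, generic nondegeneracy of a single problem is known for nonlinear semidefinite programs [3] and for semialgebraic problems [6]. These two results do not describe the degeneracies that are unavoidable along a path. Bellon et al. [1] classify the solution trajectories of parametric linear semidefinite programs by their continuity properties. We know of no generic classification for one-parametric nonlinear semidefinite problems.

We prove that **the five-type theorem holds for every closed definable set $K$**, relative to any fixed definable $C^3$ Whitney stratification (Theorem 4). This includes the semidefinite, second-order, copositive and exponential cones, as well as nonconvex sets. The data $F,G$ need not be definable. For $K=\{0\}^m\times\mathbb R^p_+$ our class is exactly that of [7].

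The perturbation theorem (Theorem 3) holds for all data in $\mathcal D$ and needs only symmetric linear perturbations of $F$. It therefore strengthens Theorem 3 of [7] in the original setting, and it covers optimization problems too. We also obtain the local structure of the critical set. For convex $K$ of codimension at most $n$ we describe the stationary set and the changes of its index. One conclusion of [7] does not extend: a regular semidefinite problem can have isolated generalized critical points.

Section 2 introduces the types and their local properties. Section 3 makes them explicit for semidefinite constraints and proves genericity.

## 2 Variational inequalities with a definable constraint set.

"Definable" refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. We use $C^1$ cell decomposition, the fibre dimension formula, and the inequality $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$ (see [4], [5]).

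Let $K$ be closed and definable. Fix a finite partition of $K$ into definable $C^3$ submanifolds $S$, the strata, such that every $\overline S\setminus S$ is a union of strata and Whitney's condition (a) holds. Such partitions exist [5]. Put
$$N_S=\{\nu=(y,\lambda)\mid y\in S,\ \lambda\perp T_yS\},\qquad N=\bigcup_S N_S,\qquad N^1=\bigcup_S(\overline{N_S}\setminus N_S).$$
Each $N_S$ is a $C^2$ manifold of dimension $r$, and condition (a) says that $N$ is closed.

The set $N^1\subset N$ consists of the degenerate covectors of stratified Morse theory [8]. It is closed, invariant under scaling of $\lambda$, and of dimension at most $r-1$. Near a point of $N_S\setminus N^1$ we have $N=N_S$. The condition $\nu\notin N^1$ will replace strict complementarity.

**Definition 1**
*A point of $N^1\cap N_S$ is a* wall point *if the following holds in a neighbourhood of it.*

- *$N^1$ is a $C^1$ hypersurface of $N_S$.*
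- *$N$ is the union of $N_S$ and finitely many relatively closed $r$-dimensional $C^1$ submanifolds with boundary $N^1$, called* leaves. *Any two of these pieces meet exactly in $N^1$.*

The set $\Omega$ of wall points is open in $N^1$. The next lemma is of a known kind (see [16] for subanalytic sets), and we include its proof.

**Lemma 1**
*The set $N^1\setminus\Omega$ lies in a definable set $N^2$ of dimension at most $r-2$.*

Proof:
Call a property generic if it holds outside a definable set of dimension at most $r-2$. That set may be taken closed.

Decompose $N^1$ into $C^1$ cells, each contained in one $N_S$. Near a generic point, $N^1$ is a single cell of dimension $r-1$, say in $N_S$. This cell is a graph, so there are definable $C^1$ coordinates $(u,w)\in\mathbb R^{r-1}\times\mathbb R^{r+1}$ in which it is $\{w=0\}$. Take a $C^1$ cell decomposition compatible with $\{s>0\}$ and with
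$$X=\{(u,s,w)\mid (u,w)\in N\setminus N_S,\ s=|w|\}.$$
The non-open cells of the $(u,s)$-space have frontiers of dimension at most $r-2$. Hence, for generic $u$, a half-neighbourhood of $(u,0)$ in $\{s>0\}$ lies in one open cell. Since $\dim X\le r$, the part of $X$ above it consists of finitely many disjoint $C^1$ graphs $w=\psi_i(u,s)$, with $|\psi_i|=s$.

Let $g$ be a partial derivative of a component of $\psi_i$. The graph of $\arctan g$ has a frontier of dimension at most $r-1$, so its cluster set at $(u,0)$ is finite for generic $u$. The cluster set is also connected, and is therefore a point. Thus $g$ extends continuously to generic boundary points, with values in $[-\infty,\infty]$.

By the mean value theorem and $|\psi_i|=s$, the boundary values satisfy $D_u\psi_i=0$ and $|D_s\psi_i|=1$. So $(u,s)\mapsto(u,\psi_i(u,s))$ extends to a $C^1$ embedding on $s\ge0$. These embeddings give the leaves. $\square$

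Write $z=(x,t)$. Suppose that $y=G(z)$ lies in a stratum $S$ of codimension $q$, and put $B=D_xG(z)$. We call $z$ a *generalized critical (g.c.) point* if
$$\theta F(z)=B^T\lambda,\qquad (y,\lambda)\in N,\qquad(\theta,\lambda)\ne0 \tag{1}$$
has a solution. The g.c. points form a closed set $\Sigma_{gc}$.

We call $\lambda$ a *multiplier* if $\theta=1$ and an *abnormal multiplier* if $\theta=0$. LICQ means that there is no abnormal multiplier. In conic programming this is called constraint nondegeneracy. Multipliers correspond to the zeros on $\mathbb R^{n+1}\times N$ of
$$\Psi(z,\nu)=\big(F(z)-D_xG(z)^T\lambda,\ G(z)-y\big).$$

Let $\phi=0$ be local $C^3$ equations of $S$, with $J=D\phi(y)$ of rank $q$, and write $\lambda=J^T\mu$. We use the notation
$$h=\phi\circ G,\qquad \mathsf L=F-D_xh^T\mu,\qquad T=\ker D_xh(z),$$
$$W=D_xF-\sum_i\lambda_iD_x^2G_i,\qquad R=\sum_j\mu_jD^2\phi_j(y).$$
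Then $D_xh=JB$ and $D_x\mathsf L=W-B^TRB$. The columns of a matrix $V$ form a basis of $T$.

For an $r$-dimensional subspace $E\subset\mathbb R^{2r}$, let $P_E(W,B)$ be the determinant of
$$\mathbb R^n\times E\ni(\dot x,\dot y,\dot\lambda)\longmapsto(W\dot x-B^T\dot\lambda,\ B\dot x-\dot y).$$
It is a polynomial in the entries of $W$ and $B$, defined up to a nonzero factor. The tangent space of $N_S$ at $\nu$ is
$$E=\{(\eta,R\eta+J^T\zeta)\mid J\eta=0,\ \zeta\in\mathbb R^q\}, \tag{2}$$
and we write $P_\nu$ for its polynomial. For any space of the form (2), subtract $B^TR$ times the second component of the map from the first and eliminate $\eta$. This gives
$$P_E(W,B)=c\,\det\begin{pmatrix}W-B^TRB&-(JB)^T\\ JB&0\end{pmatrix},\qquad c\ne0, \tag{3}$$
where $c$ does not depend on $(W,B)$. Hence $P_E\not\equiv0$ when $q\le n$. At a zero of $\Psi$ we have $P_\nu(W,B)\ne0$ exactly when LICQ holds and $V^TD_x\mathsf LV$ is nonsingular.

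The curvature of a stratum may blow up at its frontier, so we need limits of these polynomials. Using the Euclidean norm of the coefficients, let $\mathcal P$ be the closure of
$$\{(\nu,\pm P_\nu/\|P_\nu\|)\mid \nu\in N_S,\ \operatorname{codim}S\le n\},$$
and let $\mathcal P(\nu)$ be its fibre over $\nu$. The displayed set is definable, finite over $N$, and of dimension at most $r$. The frontier inequality gives
$$\dim\{(\nu,P)\in\mathcal P\mid\nu\in N^1\}\le r-1. \tag{4}$$

**Lemma 2**
*Let $P\in\mathcal P(\nu)$ and let $W_0$ be any $n\times n$ matrix. Then $P(W_0+\rho I,B)\neq0$ for some $\rho\in\mathbb R$ and some $B$.*

Proof:
The determinant in (3) is the limit of $\rho^{-q}\det(W+B^T(\rho J^TJ-R)B)$ as $\rho\to\infty$. So $P$ belongs to the finite-dimensional span of the polynomials $\det(W+B^TR'B)$ with $R'$ symmetric.

Expanding $\det W\det(I+BW^{-1}B^TR')$, we obtain for invertible $W$
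$$P(W,B)=\det W\sum_{k=0}^{\min(n,r)}\operatorname{tr}\big(\wedge^k(BW^{-1}B^T)\,Z_k\big).$$
Here $Z_k$ is a linear combination of matrices $\wedge^kR'$. Take the least $k$ with $Z_k\ne0$.

By the spectral theorem, $Z_k$ is a linear combination of matrices $\wedge^kX$, where $X$ is an orthogonal projection of rank $k$. Since $\operatorname{tr}Z_k^2>0$, some such $X$ satisfies $\operatorname{tr}(\wedge^kX\,Z_k)\ne0$. As $k\le n$, we can write $X=BB^T$ with $B$ of size $r\times n$. Then
$$\rho^{k-n}P(W_0+\rho I,B)\longrightarrow\operatorname{tr}(\wedge^kX\,Z_k)\neq0.\qquad\square$$

### 2.1 The five types and their local properties.

A zero of a map is called *nondegenerate* if the derivative there is bijective.

**Definition 2**
*A multiplier $\lambda$ with $\nu=(y,\lambda)\in N^1$ is a* crossing. *It is* simple *if the following conditions hold.*

**C1**: *$\nu\in\Omega$.*

**C2**: *$(z,\nu)$ is a nondegenerate zero of $\Psi$ restricted to $\mathbb R^{n+1}\times\Omega$.*

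**C3**: *$P(W,B)\ne0$ for every $P\in\mathcal P(\nu)$.*

**Definition 3**
*Let $\bar\lambda=J^T\bar\mu$ be an abnormal multiplier, and put $\mathbf L=\bar\mu^Th$. We call $\bar\lambda$* simple *if $(y,\bar\lambda)\notin N^1$ and the following conditions hold.*

**A1**: *$D_xh(z)$ has rank $q-1$.*

**A2**: *$D_t\mathbf L(z)\ne0$.*

**A3**: *$Q=V^TD_x^2\mathbf L(z)V$ is nonsingular. This condition is void if $T=0$.*

Condition A1 forces $q\le n+1$. For $q=n+1$, conditions A1–A3 say that $Dh(z)$ is nonsingular.

**Lemma 3**
*Let $|\bar\lambda|=1$. Then A1–A3 hold if and only if $(z,y,\bar\lambda)$ is a nondegenerate zero of*
$$\Psi_0(z,\nu)=(D_xG(z)^T\lambda,\ G(z)-y)\quad\text{on}\quad\mathbb R^{n+1}\times\{\nu\in N_S\mid|\lambda|=1\}.$$

Proof:
Domain and target both have dimension $n+r$. The kernel of the derivative corresponds to the solutions $(\dot z,\dot\mu)$, modulo $\mathbb R(0,\bar\mu)$, of
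$$Dh\,\dot z=0,\qquad D_z(D_x^T\mathbf L)\dot z+D_xh^T\dot\mu=0.$$
Assume A1–A3. Multiplying the first equation by $\bar\mu^T$ gives $\dot t=0$, so $\dot x\in T$. Multiplying the second by $V^T$ gives $\dot x=0$, and then $\dot\mu\in\mathbb R\bar\mu$.

If A1 or A3 fails, there is a further solution with $\dot t=0$. If A2 fails, the function $\bar\lambda^T(G(z)-y)$ has zero derivative, so $D\Psi_0$ is not onto. $\square$

A local $C^1$ frame of the tangent bundle of $N_S$ makes $\Delta(z,\nu)=P_\nu(W,B)$ a $C^1$ function. A change of frame multiplies it by a nonvanishing $C^1$ function.

**Definition 4** *(compare [7], [12])*
*A g.c. point $z$ is of*

**Type 1** *if LICQ holds, $\nu\notin N^1$ and $\Delta(z,\nu)\ne0$;*

**Type 2** *if LICQ holds and the multiplier is a simple crossing;*

**Type 3** *if LICQ holds, $\nu\notin N^1$, and $(z,\nu)$ is a nondegenerate zero of $(\Psi,\Delta)$ on $\mathbb R^{n+1}\times N_S$;*

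**Type 4** *if $q\le n$, there is a simple abnormal multiplier, and*
$$F^TVQ^{-1}V^TF\ne0; \tag{5}$$

**Type 5** *if $q=n+1$, there is a simple abnormal multiplier, and every crossing is simple.*

**Remark 1**
Where $D\Psi$ is onto, the zeros of $\Psi$ on $\mathbb R^{n+1}\times N_S$ form a $C^2$ curve. The cofactors of $D\Psi$ give a nonzero tangent vector with $t$-component $\pm\Delta$. So the last condition of Type 3 means that $D\Psi$ is onto and that $t$ has a nondegenerate critical point on this curve.

A *half-branch* at $\bar z$ is the graph of a $C^2$ function $x(t)$ on an open interval with endpoint $\bar t$, which tends to $\bar z$ and consists of points of Type 1.

**Theorem 1**
*Near a point $\bar z$ of one of the five types, $\Sigma_{gc}\setminus\{\bar z\}$ is a finite disjoint union of half-branches, as follows.*

1. *For Type 1 there are two. Together with $\bar z$ they form a $C^2$ curve parametrized by $t$.*
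2. *For Type 2 there are two as in item 1, and one more for each leaf at the crossing.*
3. *For Types 3 and 4 there are two. They form a $C^2$ curve with a quadratic turning point at $\bar z$.*
4. *For Type 5 there are finitely many crossings, and one half-branch for each leaf at each crossing.*

Proof:
Since $N$ is closed, normalized solutions of (1) at points tending to $\bar z$ accumulate only at solutions of (1) at $\bar z$.

*Types 1 and 3.* The solution of (1) at $\bar z$ is unique up to scale and lies outside $N^1$. All nearby g.c. points therefore come from the curve of Remark 1. By LICQ the projection of this curve to the $z$-space is an immersion, and the assertions follow.

*Type 4.* By (5) we have $V^TF\ne0$, so the solutions of (1) at $\bar z$ are the multiples of $(0,\bar\lambda)$. By Lemma 3, the system
$$D_xG^T\lambda=\theta F,\qquad G=y,\qquad \nu\in N_S,\qquad|\lambda|=1$$
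has a locally unique $C^2$ solution $(z(\theta),\nu(\theta))$. It accounts for all nearby g.c. points.

Differentiating at $\theta=0$ gives $\dot t=0$ and $\dot x=VQ^{-1}V^TF\ne0$. Differentiating $\mathbf L(z(\theta))=0$ twice gives
$$D_t\mathbf L\cdot\ddot t=-F^TVQ^{-1}V^TF\ne0.$$
For small $\theta\ne0$, the multiplier $\lambda(\theta)/\theta$ gives a zero of $\Psi$ at which $D\Psi$ is onto and $\dot t\ne0$. By Remark 1, $z(\theta)$ is of Type 1.

*Leaves.* Let $\bar\nu$ be a simple crossing at a point of Type 2 or 5. Take coordinates $(u,s)$, $s\ge0$, on a leaf. By C2 and the implicit function theorem, the nearby zeros of $\Psi$ on this leaf form one $C^1$ arc $(z(s),\nu(s))$.

Near $\bar\nu$, the interior of the leaf is open in a single $N_{S'}$ with $S\subset\overline{S'}\setminus S'$. Thus $\operatorname{codim}S'\le q-1\le n$. By C3 and the closedness of $\mathcal P$, we have $\Delta(z(s),\nu(s))\ne0$ for small $s>0$. So $z(s)$ is of Type 1 and $\dot t(s)\ne0$, and the arc gives a half-branch. Different arcs give disjoint half-branches because multipliers at Type 1 points are unique.

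*Type 2.* The multiplier is unique, so only $N_S$ remains to be considered. By C3, the zeros of $\Psi$ on $N_S$ form a curve parametrized by $t$. By C2, it meets $\Omega$ locally only at $\bar\nu$.

*Type 5.* The multipliers at $\bar z$ form a line with direction $\bar\lambda$. The set of crossings is closed, bounded because $(y,\bar\lambda)\notin N^1$, and discrete by C2. Hence it is finite.

Since $Dh(\bar z)$ is nonsingular, no other nearby point is mapped into $S$. Normalized solutions of (1) at other nearby g.c. points can therefore accumulate only in $N^1$. This excludes $\theta=0$ in the limit, so these points lie on the arcs constructed on the leaves. $\square$

## 3 Properties of the regular problems.

### 3.1 Semidefinite constraints.

Let $\mathbb S$ be the space of symmetric block-diagonal matrices with prescribed block sizes, equipped with the trace product. Let $K=\{0\}^m\times\mathbb S_+$, stratified by the ranks of the blocks. Write $y=(0,Y)$ and $\lambda=(\lambda',\Lambda)$. Then $N$ is the closed set given by $Y\succeq0$ and $Y\Lambda=0$.

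**Proposition 1**

1. *$\nu\in N^1$ if and only if $\ker Y\cap\ker\Lambda\ne0$. It is a wall point if and only if this space is spanned by one unit vector $v$. There is then exactly one leaf.*
2. *A g.c. point with LICQ is of Type 2 if and only if $\nu$ is a wall point and the linear system*
$$D\Psi(\dot z,\dot\nu)=0,\qquad\dot y=(0,\dot Y),\qquad\dot Y\Lambda+Y\dot\Lambda=0$$
*has no nonzero solution for which two of the numbers $\dot t$, $v^T\dot Yv$, $v^T\dot\Lambda v$ vanish.*
3. *Let $q=n+1$ and let $Dh(z)$ be nonsingular, so that the multipliers form a line $\lambda_0+s\bar\lambda$. Then $z$ is of Type 5 if and only if*
$$\delta(s)=\det\big((\Lambda_0+s\bar\Lambda)|_{\ker Y}\big)$$
*has degree $\dim\ker Y$ and all its real roots are simple. In that case there is one half-branch for each real root.*
4. *If all blocks have size one, the five types are those of [7].*

Proof:
1. A common kernel vector $v$ may be chosen within one block. Then $(Y+svv^T,\Lambda)$, $s>0$, lies in $N$ over another stratum. Conversely, a limit of points over strata of higher rank has $\operatorname{rank}\Lambda<\dim\ker Y$. If the common kernel has dimension at least two, the points just written lie in $N^1\setminus N_S$, so $\nu\notin\Omega$.

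Suppose the common kernel is $\mathbb Rv$. Near $\nu$, at most one of the ranks of $Y$ and $\Lambda$ can increase. Let $N'$ be the $r$-dimensional manifold on which $Y\Lambda=0$ and $\Lambda$ keeps its rank, with no sign condition on $Y$. Locally, $N$ is the union of $N_S$ and the half of $N'$ on which the small eigenvalue of $Y|_{\ker\Lambda}$ is nonnegative. The two pieces meet in $N^1$, where both ranks are unchanged. This is a smooth hypersurface of both $N_S$ and $N'$.

2. Split matrices according to $\operatorname{range}Y\oplus\mathbb Rv\oplus\operatorname{range}\Lambda$. The equation $\dot Y\Lambda+Y\dot\Lambda=0$ becomes
$$\dot\Lambda_{11}=0,\quad\dot\Lambda_{12}=0,\quad\dot Y_{23}=0,\quad\dot Y_{33}=0,\quad\dot\Lambda_{13}=-Y_{11}^{-1}\dot Y_{13}\Lambda_{33}.$$
Together with $\dot y=(0,\dot Y)$, this defines a space of dimension $r+1$. Within it, $E=T_\nu N_S$ is given by $\dot Y_{22}=0$, the space $E'=T_\nu N'$ by $\dot\Lambda_{22}=0$, and $T_\nu\Omega=E\cap E'$.

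The space $E'$ has the form (2) with $q-1$ in place of $q$. Thus $P_{E'}\not\equiv0$ for $q\le n+1$. For such $q$, the set $\mathcal P(\nu)$ consists of the normalizations of $\pm P_{E'}$ and, if $q\le n$, of $\pm P_E$. Conditions C2 and C3 are now the three stated conditions.

3. The degree condition says that $(y,\bar\lambda)\notin N^1$. The crossings are the real roots of $\delta$. A root is simple exactly when the common kernel is a line $\mathbb Rv$ and $v^T\bar\Lambda v\ne0$.

Consider a vector in $\ker D\Psi$ with $\dot\nu\in E$. Since $Dh$ is nonsingular, $\dot z=0$ and $\dot\lambda\in\mathbb R\bar\lambda$. Hence C2 is equivalent to $v^T\bar\Lambda v\ne0$.

For a vector in $\ker D\Psi$ with $\dot\nu\in E'$ we have
$$D_t\mathbf L\cdot\dot t=\bar\lambda^T\dot y=(v^T\bar\Lambda v)\,\dot Y_{22}.$$
Under C2, $\dot t=0$ thus forces $\dot\nu\in E\cap E'$, and the vector vanishes. So C3 follows from C2. Theorem 1 gives the number of half-branches.

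4. Here $h$ consists of the active constraints, and $\nu\notin N^1$ means that no active inequality has a zero multiplier. Types 1 and 4 agree with those of [7] by definition. For Type 3, combine Remark 1 with Remark 4 of [7], which characterizes that type by the nondegeneracy of the critical point of $t$.

For Type 2, let $v=e_l$. The pairs $(\dot t,\dot Y_{ll})$ and $(\dot t,\dot\Lambda_{ll})$ give the two nonsingularity conditions of [7]. The remaining pair gives the condition $\gamma\ne0$ there, since $\gamma$ is the derivative of $g_l$ along the critical curve obtained by dropping $g_l$.

For Type 5, $\delta$ is a product of factors $\beta_j+s\bar\mu_j$. Item 3 requires $\bar\mu_j\ne0$ and distinct ratios $\beta_j/\bar\mu_j$, as in [7]. $\square$

**Remark 2**
Unlike in the diagonal case, $\delta$ need not have real roots. Take $n=2$ and
$$F=(0,1)^T,\qquad G(x,t)=\begin{pmatrix}x_1+t&x_2\\x_2&x_1-t\end{pmatrix}\succeq0.$$
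Equation (1) reads $\operatorname{tr}\Lambda=0$, $2\Lambda_{12}=\theta$. If $G\ne0$, then $\Lambda$ is singular and hence zero, so the origin is the only g.c. point. It is of Type 5, with $\delta(s)=-s^2-1/4$. An isolated point of this kind persists under small perturbations. Thus the density of Type 1 points in $\Sigma_{gc}$, stated in Remark 18 of [7], does not extend to semidefinite constraints.

### 3.2 Genericity and the stationary set.

We return to an arbitrary closed definable $K$ with its fixed stratification.

**Definition 5**
*A problem $(F,G)\in\mathcal D$ is* regular *if each of its g.c. points is of one of the five types. The set of regular problems is denoted by $\mathcal V_K$.*

By Definition 4, a g.c. point has no type exactly when it has one of the following *defects*.

- **(a)** Some abnormal multiplier is not simple, or it is simple, $q\le n$, and (5) fails.
- **(b)** Some crossing is not simple.
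- **(c)** LICQ holds, $\nu\notin N^1$, and $(z,\nu)$ is a degenerate zero of $(\Psi,\Delta)$.

These conditions depend only on the jet $(j^2F(z),j^3G(z))$.

**Theorem 2**
*The jets with a defect form a closed set.*

Proof:
Suppose that jets $j_k$ with a defect converge to a jet $j$ with none. As $N$ is closed, $j$ is a g.c. jet, so it has a type. We pass to subsequences freely, and assume that all $j_k$ have the same defect.

(a) The unit abnormal multipliers converge to an abnormal multiplier of $j$, which is simple. It lies outside $N^1$, so eventually $y_k\in S$ and $(y_k,\bar\lambda_k)\notin N^1$. By Lemma 3, A1–A3 hold for large $k$. In particular $T_k\to T$, so (5) also persists when $q\le n$. This is a contradiction.

(b) If the crossings $\lambda_k$ were unbounded, a limit of $\lambda_k/|\lambda_k|$ would be an abnormal multiplier of $j$ in $N^1$. So they converge to a crossing of $j$, which is simple. Conditions C1 and C2 persist because $\Omega$ is a $C^1$ manifold that is open in $N^1$. Condition C3 persists because $\mathcal P$ is closed and its polynomials have norm one. This is again a contradiction.

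(c) Here $q_k\le n$ and $P_{\nu_k}(W_k,B_k)=0$. Suppose first that $\nu_k\to\nu$. If $\nu\in N^1$, a limit of the normalized polynomials violates C3. If $\nu\notin N^1$, then eventually $y_k\in S$, so $q\le n$. Since $j$ has a multiplier, it is of Type 1 or 3. But by continuity it gives a degenerate zero of $(\Psi,\Delta)$, which is impossible.

Suppose finally that $|\lambda_k|\to\infty$ and $\lambda_k/|\lambda_k|\to\bar\lambda$. Then $\bar\lambda$ is a simple abnormal multiplier, eventually $y_k\in S$, and $j$ is of Type 4. The spaces $T_k$ have dimension $n-q$ and are orthogonal to $F_k$. They therefore converge to $T\cap F^\perp$, which has the same dimension. Moreover,
$$D_x\mathsf L_k/|\lambda_k|\longrightarrow-D_x^2\mathbf L.$$
The limit form is nondegenerate on $T\cap F^\perp$. Indeed, a vector in its kernel would be a multiple of $VQ^{-1}V^TF$, which is not orthogonal to $F$ by (5). Hence $P_{\nu_k}(W_k,B_k)\ne0$ for large $k$, a contradiction. $\square$

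The next lemma lets us use Sard's theorem only between manifolds of equal dimension. This is why no additional smoothness is needed.

**Lemma 4**
*Let $\Pi$ be a Euclidean space.*

1. *Let $X$ be a $k$-dimensional $C^1$ submanifold of a Euclidean space, and let $\Theta:X\times\Pi\to\mathbb R^k$ be $C^1$. For almost every $\pi$, each zero of $\Theta(\cdot,\pi)$ at which $D_\pi\Theta$ is onto is nondegenerate.*
2. *Let $Z\subset\mathbb R^e\times\Pi$ be definable, with all fibres $Z_\xi\subset\Pi$ of codimension at least $n+2$. If $\iota:\mathbb R^{n+1}\to\mathbb R^e$ is $C^1$, then $\bigcup_zZ_{\iota(z)}$ is a null set.*

Proof:
1. The zeros at which $D_\pi\Theta$ is onto form a $C^1$ manifold of dimension $\dim\Pi$. The degenerate ones are the critical points of its projection to $\Pi$. Apply Sard's theorem.

2. Decompose $Z$ into $C^1$ cells, with the coordinates $\xi$ first. Each cell is a $C^1$ graph over an open set in some of the coordinates of $\xi$ and in $l\le\dim\Pi-n-2$ of the coordinates of $\pi$. Substituting $\xi=\iota(z)$ covers the union by finitely many $C^1$ images of open subsets of spaces $\mathbb R^{n+1+l}$. These images are null, since $n+1+l<\dim\Pi$. $\square$

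Let $\Pi$ be the space of all $\pi=(A,b,C,d)$, where $A$ is a symmetric $n\times n$ matrix, $b\in\mathbb R^n$, $C$ is an $r\times n$ matrix and $d\in\mathbb R^r$.

**Theorem 3** *(compare [7], [17])*
*For every $(F,G)\in\mathcal D$ and almost every $\pi\in\Pi$,*
$$(F+Ax+b,\ G+Cx+d)\in\mathcal V_K.$$
*The same holds if $A$ ranges over all $n\times n$ matrices.*

Proof:
*Step 1: conditions of high codimension.* The map
$$\iota(z)=(z,F,D_xF,G,D_xG,D_x^2G)$$
is $C^1$. Fix a value of $\iota$, and let $f,y,B$ denote the perturbed values of $F,G,D_xG$. Then $(A,f,y,B)$ are affine coordinates on $\Pi$. Also $W=W_0+A$, where $W_0$ depends only on $\iota$ and $\lambda$.

Consider the sets of parameters for which some $\nu=(y,\lambda)\in N$ satisfies, respectively:

1. $\nu\in N^1$, $|\lambda|=1$ and $B^T\lambda=0$.
2. $q\le n$, $|\lambda|=1$, $B^T\lambda=0$, $Q$ is nonsingular and $f^TVQ^{-1}V^Tf=0$.
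3. $\nu\in N^2$ and $f=B^T\lambda$.
4. $\nu\in N^1$, $f=B^T\lambda$ and $P(W,B)=0$ for some $P\in\mathcal P(\nu)$.
5. LICQ holds, $f=B^T\lambda$, $P_\nu(W,B)=0$ and $D_AP_\nu(W,B)=0$.

These conditions are definable jointly in the value of $\iota$ and in $\pi$. To bound their dimensions, choose first $\nu$ (with $P$ in case 4), then $(A,B)$, and then $f$.

| Case | Dimension of the first choice, at most | Codimension for $(A,B)$, at least | Codimension for $f$, at least |
|---|---|---|---|
| 1 | $r-2$ | $n$ | $0$ |
| 2 | $r-1$ | $n$ | $1$ |
| 3 | $r-2$ | $0$ | $n$ |
| 4 | $r-1$ | $1$ | $n$ |
| 5 | $r$ | $2$ | $n$ |

Row 1 uses the invariance of $N^1$ under scaling. In row 2 we have $\dim T\ge n-q+1\ge1$, so the quadratic form in $f$ is nonzero. Row 3 is Lemma 1. Row 4 follows from (4) and Lemma 2.

In row 5, for fixed $\nu$ and $B$, the polynomial $P_\nu$ is a nonzero multiple of $\det(H_0+X)$. Here $H_0$ is fixed and $X=V^TAV$ runs through all symmetric matrices of order $n-q$. For $q=n$ there are no zeros. Otherwise the leading form $\det X$ has no repeated factor, because its restriction to diagonal matrices has none. So $\det(H_0+X)$ has no repeated factor, and its singular zeros have codimension at least two.

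Each of the five sets thus has codimension at least $n+2$. By Lemma 4(2), for almost every $\pi$ none of these conditions occurs at any $z$.

*Step 2: the square systems.* Apply Lemma 4(1) to the following maps of the perturbed problem.

- The map $\Psi_0$ of Lemma 3, for each stratum. Its derivative in $(C,d)$ is onto because $\lambda\ne0$.
- The map $\Psi$ on $\mathbb R^{n+1}\times\Omega$. Its derivative in $(b,d)$ is onto.
- The map $(\Psi,\Delta)$ on $\mathbb R^{n+1}\times N_S$, for each stratum, using countably many local frames. The parameters $(b,d)$ move $\Psi$ freely and do not affect $\Delta$. At a zero with LICQ we have $D_A\Delta\ne0$ once case 5 is excluded, so the derivative in $\pi$ is onto there.

The first application, together with cases 1 and 2, excludes defect (a). The second, together with cases 3 and 4, excludes (b). The third excludes (c). This proves the first assertion.

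For arbitrary $A$, the exceptional set is a countable union of compact sets by Theorem 2. Absorb the skew part of $A$ into $F$ and apply Fubini's theorem. $\square$

**Theorem 4**
*For every closed definable $K$, stratified as in Section 2, the set $\mathcal V_K$ is open and dense in $\mathcal D$ for the strong $C^2\times C^3$ topology. Regularity is also open and dense in the following two classes.*

1. *Optimization problems: $F=D_x^T\varphi$, with the strong $C^3$ topology on $(\varphi,G)$.*
2. *Problems with fixed feasible set: $r=n$ and $G(x,t)=x$, with the strong $C^2$ topology on $F$.*

Proof:
Regularity means that the jet of the data avoids the closed set of Theorem 2. This is an open condition in the strong topology.

All three spaces are Baire spaces ([11], Chapter 2, Section 4). It therefore suffices to show that, for each compact ball, the open set of problems without a defect in that ball is dense. Let $\chi$ be a smooth compactly supported function equal to one near the ball. By Theorem 3, choose parameters $\pi\to0$ that give regular problems.

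In $\mathcal D$, add $\chi\cdot(Ax+b,Cx+d)$ to the data. In class 1, add $\chi\cdot(\frac12x^TAx+b^Tx,\ Cx+d)$ to $(\varphi,G)$.

In class 2, substitute $x'=(I+C)x+d$ in the perturbed problem. The constraint becomes $x'\in K$ and the operator becomes
$$F'(x',t)=(I+C)^{-T}(F(x,t)+Ax+b).$$
Such a substitution changes $\Psi$ and $\Psi_0$ by affine isomorphisms and multiplies all values $P(W,B)$ by one nonzero constant. It preserves (5), and hence the types. As $\pi\to0$, we have $F'\to F$ in $C^2$ on compact sets. So $F+\chi(F'-F)$ is the required approximation. $\square$

By Proposition 1(4), Theorems 3 and 4 contain the theorems with the same numbers in [7]. By Theorem 1, the points of Types 2–5 of a regular problem form a closed discrete set.

Finally, let $K$ be convex, and put
$$\Gamma_y=\{\lambda\mid\lambda^T(y'-y)\ge0\ \text{for all }y'\in K\},\qquad\Gamma=\{(y,\lambda)\mid y\in K,\ \lambda\in\Gamma_y\}\subset N.$$
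A point is *stationary* if it has a multiplier in $\Gamma_y$. These points form the set $\Sigma_{stat}$. Robinson's constraint qualification (RCQ) says that no abnormal multiplier lies in $\Gamma_y$. The *index* of a half-branch is $\operatorname{sign}\det(V^TD_x\mathsf LV)$, taken as $+1$ if $T=0$. It equals the sign of the block determinant in (3).

**Theorem 5** *(for scalar constraints see [7], [12], [14])*
*Let $K$ be convex with $\dim K\ge r-n$, and let $(F,G)\in\mathcal V_K$.*

1. *$\overline{\Sigma_{stat}}$ is a one-dimensional topological manifold with boundary. A point $z$ of it is a boundary point exactly when RCQ fails and $G(z)$ is not in the relative interior of $K$.*
2. *At a stationary point $\bar z$ with RCQ, the two stationary half-branches lie on the same side of $\bar t$ exactly when their indices differ.*

Proof:
By Minty's parametrization [15], $w=y-\lambda$ is a bi-Lipschitz homeomorphism of $\Gamma$ onto $\mathbb R^r$. Its inverse is given by the projection $y=\operatorname{pr}_K(w)$. By invariance of domain, $\Gamma\setminus N^1$ is open and closed in $N\setminus N^1$. So each half-branch is stationary everywhere or nowhere.

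At a wall point, call the leaves and the two halves of $N_S$ the *sides*. If the point lies in $\Gamma$, then $\Gamma$ is locally a union of sides. Since $\Gamma$ is a manifold without boundary, it is the union of exactly two.

1. Let $e$ be the number of stationary half-branches at $\bar z\in\overline{\Sigma_{stat}}$. For Types 1–3, the preceding observations give $e=2$. For Types 4 and 5, let $k$ be the number of the vectors $\pm\bar\lambda$ that lie in $\Gamma_y$. Thus RCQ fails exactly when $k>0$.

A vector $\pm\bar\lambda$ in $\Gamma_y$ is an interior point of $\Gamma_y$ relative to $(T_yS)^\perp$. So $k=2$ implies $\Gamma_y=(T_yS)^\perp$. Since $\Gamma_y$ is a subspace exactly when $y\in\operatorname{ri}K$, we have $k=1$ exactly when RCQ fails and $y\notin\operatorname{ri}K$.

For Type 4, the multipliers on the half-branches are $\lambda(\theta)/\theta$. Hence $e=k$, and $e\ge1$ because $\bar z$ itself is not stationary.

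For Type 5, $k=2$ would give $\dim K\le r-n-1$, which is excluded. The multipliers in $\Gamma_y$ form a nonempty closed interval $\mathcal I$ with $k$ infinite ends. By C2, the line of multipliers crosses $\Omega$ transversally in $N_S$. We count sides at the crossings in $\mathcal I$. An interior crossing contributes no stationary leaf, an endpoint of a nontrivial interval contributes one, and a one-point interval contributes two. So $e=2-k$.

In all cases $e\in\{1,2\}$, and $e=1$ exactly at the stated points.

2. The two half-branches lift to one arc of zeros of $\Psi$ on $\mathbb R^{n+1}\times\Gamma$. For Type 5 this arc contains $\{\bar z\}\times\mathcal I$. The derivative $D\Psi$ is onto along the arc. On $\mathcal I$ this holds because $Dh$ is nonsingular.

Use the coordinates $(x,w,t)$ and orient the arc by the cofactor vector of $D\Psi$. At a wall point, $w$ maps the two sides $C^1$-diffeomorphically onto the two sides of a hypersurface, since it is bi-Lipschitz. Flatten this hypersurface to $\{s=0\}$ in coordinates $(u,s)$. Up to a fixed sign, the $s$-component of the cofactor vector is $\det D_{(z,u)}\Psi$. This is continuous across the wall and nonzero by C2. So the orientation is consistent along the arc.

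On a half-branch, the $t$-component of the cofactor vector is, up to a fixed sign,
$$\det\begin{pmatrix}W&B^T(I-X)\\B&-X\end{pmatrix},\qquad X=D\operatorname{pr}_K(w).$$
The matrix $X$ is symmetric with $0\preceq X\preceq I$. This determinant has the form (3). To find the sign of $c$, keep $B$ and put $W=\rho I$ with $\rho$ large. The block determinant in (3) is then positive, and the present one equals
$$(-1)^r\rho^n\det\big(X+\rho^{-1}BB^T(I-X)\big).$$
For $0\prec X\prec I$ the last factor is $\det(X(I-X)^{-1}+\rho^{-1}BB^T)\det(I-X)>0$. By continuity it is nonnegative in general. Hence $\operatorname{sign}c=(-1)^r$.

The product of the index and $\operatorname{sign}\dot t$ is therefore the same on both half-branches, which proves the assertion. $\square$
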